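# Mimicking the Wiener Oracle: Limits of Data-Driven Deconvolution in Strongly Mixing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a realizable deconvolution method can approach the Wiener-like oracle that knows the deterministic input. We observe $N$ samples of a circular convolution with a fixed, known Finite Impulse Response (FIR) filter whose response is nonzero on the Fourier grid. The noise is stationary, with a known, positive, mildly regular spectrum, $p>2$ moments, and strong mixing coefficients $O(n^{-a})$. We determine the smallest factor in an oracle inequality for the Mean Squared Error (MSE), in the worst case over such noises. For a filter without spectral nulls, the factor is of order $\ln N$ if and only if $2/a+4/p\le1$. For a filter with a null, the condition is $3/a+4/p\le1$. Under strict inequality the factor is $(1+o(1))\ln N$. When the condition fails, the factor is polynomial in $N$, and we find its exponent. The lower bounds hold for all estimators, including those that know the noise distribution. A "Self-Wiener" filter with a raised threshold attains these rates.

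## I. Introduction

When the input of a known linear system is deterministic, the best deconvolution filter depends on that input and cannot be implemented. Weiss and Nadler [1] imitate this oracle by a per-frequency thresholding rule, the "Self-Wiener" (SW) filter. Their noise is stationary, with a known Power Spectral Density (PSD) and an unspecified distribution. They analyze the MSE for Gaussian Fourier coefficients and appeal to the Central Limit Theorem (CLT) for other noises. At a complex frequency bin that carries no signal, SW passes a fraction $0.0464$ of the noise. Weiss [2] lowers this floor, in Gaussian noise, by raising the threshold. It is natural to ask how far any method can lower it while remaining comparable to the oracle on every input.

For Gaussian noise the answer is classical. Donoho and Johnstone [3] showed that a logarithmic factor relative to the oracle is necessary and sufficient; see [4] for correlated noise and [5] for complex coefficients. Averkamp and Houdré [6] studied wavelet oracle inequalities for independent non-Gaussian noise, and Neumann and von Sachs [7] treated wavelet thresholding under dependence through cumulants. In the Fourier domain, the largest periodogram ordinate has the same limit law as in the Gaussian case under weak assumptions [8], [9]. A limit law, however, does not control the rare events that contribute to the MSE. For polynomially mixing noise these can be bounded by Rio's Fuk–Nagaev inequality [10, Ch. 6], one frequency at a time. We shall see that this gives the wrong exponent for filters without nulls.

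We determine the tradeoff between the noise floor and the closeness to the oracle under moment and mixing assumptions. There are two contributions.

- We construct stationary noises, white or nearly white, that impose a polynomial noise floor on *every* estimator, although they obey the CLT at every frequency.
- We bound the periodogram energy above a threshold jointly over all frequencies. This shows that the estimator of [2] attains the exponent of the lower bound.

For example, take eight moments and mixing rate $n^{-2}$. The best factor relative to the oracle is then $N^{1/4+o(1)}$ for an FIR filter without nulls, and $N^{2/3+o(1)}$ for one with a null off the Fourier grid. The Gaussian analysis predicts $\ln N$ in both cases.

Section II sets up the problem, and Section III presents the tradeoff and its consequences. Section IV analyzes the thresholded estimator, and Section V concludes. The two longer proofs are in the appendices.

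## II. Problem Formulation

### A. The Signal and Noise Model

We use the frequency-domain model of [1],
$$Y[k]=H[k]X[k]+V[k],\qquad k=0,\dots,N-1. \tag{1}$$
Here $X$ and $V$ are the unitary Discrete Fourier Transforms (DFTs) of the unknown $x\in\mathbb R^N$ and of the noise samples $v[0],\dots,v[N-1]$. The filter is real and known. As in [1], **we assume throughout that $H[k]\ne0$ for all $k$**.

Put $\omega_k\triangleq2\pi k/N$. A *fixed FIR filter* has $H[k]=H(\omega_k)$, with a trigonometric polynomial $H$ that does not depend on $N$. A *null* is a real zero of $H$. Limits are taken along values of $N$ for which no null lies on the grid.

The noise is real, zero-mean and strictly stationary, with PSD $S$. Its strong mixing coefficient $\alpha(n)$ is the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over events $E$ determined by $\{v[m]\}_{m\le0}$ and $F$ determined by $\{v[m]\}_{m\ge n}$. Fix $a>0$, $2<p<\infty$, and a constant $K$ larger than the $L^p$ norm of a standard normal variable. The class $\mathcal V$ consists of the noises with
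$$\alpha(n)\le Kn^{-a},\qquad \|v[0]\|_p\le K, \tag{2}$$
$$K^{-1}\le S\le K,\qquad |S(\omega)-S(\omega')|\le \frac{K}{\ln(2+1/|\omega-\omega'|)}. \tag{3}$$

### B. The Oracle and the Noise Floor

Define
$$\eta[k]\triangleq\frac{H[k]X[k]}{\sqrt{S(\omega_k)}},\qquad W[k]\triangleq\frac{V[k]}{\sqrt{S(\omega_k)}},\qquad \sigma^2[k]\triangleq\frac{S(\omega_k)}{|H[k]|^2},$$
so that $Z\triangleq\eta+W$ is observable. By (3), $\mathbb E|W[k]|^2\le K^2$. The expressions in [1] for the errors of the oracle and of the inverse filter are, respectively,
$$\mathrm{MMSE}(x)\triangleq\sum_k\sigma^2[k]\frac{|\eta[k]|^2}{1+|\eta[k]|^2},\qquad \mathcal E\triangleq\sum_k\sigma^2[k].$$

An *estimator* is any measurable function of the whole vector $Y$. It has a *$(\Lambda,\rho)$ guarantee* under a given noise if
$$\mathbb E\|\widehat x-x\|^2\le\Lambda\,\mathrm{MMSE}(x)+\rho\,\mathcal E\qquad\text{for all }x\in\mathbb R^N. \tag{4}$$
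Thus $\Lambda$ measures the closeness to the oracle, and $\rho$ is the noise floor. The choice $\rho=\Lambda/N$ gives the oracle inequality of [3], [4]. Accordingly, the optimal *oracle factor* is
$$\Lambda_N^*\triangleq\sup_{v\in\mathcal V}\ \inf\{\Lambda:\text{ some estimator has a }(\Lambda,\Lambda/N)\text{ guarantee under }v\}. \tag{5}$$
The estimator in (5) may depend on the distribution of $v$.

Let $w_k\triangleq\sigma^2[k]/\mathcal E$. We call a filter *diffuse* if $\max_k w_k\le K'/N$ for a constant $K'$. A fixed FIR filter without nulls is diffuse. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $a,p,K,K'$, on a tolerance $\varepsilon$, and on the FIR filter when one is fixed.

## III. The Optimal Tradeoff

### A. Main Results

Let $d_k=2$ for the real bins $k\in\{0,N/2\}$, and $d_k=1$ otherwise. With $\bar a\triangleq a(1-2/p)$, define
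$$\rho_{\rm G}(\Lambda)\triangleq\sum_kw_ke^{-\Lambda/d_k},\qquad \mu_b\triangleq\frac{(\bar a-b)_+}{2+2a/p},\quad b\in\{0,1\}. \tag{6}$$
Our lower bound is proved in Appendix A.

**Theorem 1.** *Let $\varepsilon\in(0,1/4)$.*

*(i) There is a white noise $v\in\mathcal V$ with the following property. For all $N\ge C$, all $\Lambda\in[C,N]$ and every filter, each $(\Lambda,\rho)$ guarantee of any estimator under $v$ satisfies*
$$\rho\ \ge\ \max\Big\{\rho_{\rm G}\big((1+\varepsilon)\Lambda\big),\ (N\Lambda)^{-\mu_b}(\ln N)^{-C}\Big\} \tag{7}$$
*with $b=0$.*

*(ii) For every fixed FIR filter with a null, there is a noise $v\in\mathcal V$ with $1\le S\le1+\varepsilon$ for which (7) holds with $b=1$, in the same range of $N$ and $\Lambda$.*

The bound is matched by the generalized SW estimator of [2]. For a threshold $t\ge2$, this is
$$\widehat X_t[k]\triangleq\frac{Y[k]}{H[k]}\cdot\begin{cases}\frac12\Big(1+\sqrt{1-4|Z[k]|^{-2}}\Big),&|Z[k]|>t,\\[2pt] 0,&|Z[k]|\le t.\end{cases} \tag{8}$$
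The original SW filter has $t=2$.

**Theorem 2.** *Let $\varepsilon\in(0,1/4)$, $N\ge C$, $\Lambda\in[C,N]$ and $t^2=(1-\varepsilon)\Lambda$. Under every $v\in\mathcal V$, the estimator (8) has a $(\Lambda,\rho)$ guarantee with*
$$\rho\ \le\ C\rho_{\rm G}\big((1-4\varepsilon)\Lambda\big)+C\left(\frac{N\Lambda}{\ln^2N}\right)^{-\mu_b}. \tag{9}$$
*This holds with $b=1$ for every filter, and with $b=0$ for every diffuse filter.*

Theorem 2 is proved in Section IV. Together, the two theorems determine the oracle factor.

**Theorem 3.** *Consider a fixed FIR filter. Let $b=1$ if it has a null and $b=0$ otherwise. Then*
$$\Lambda_N^*=\begin{cases}(1+o(1))\ln N,&\frac{2+b}{a}+\frac4p<1,\\[3pt] \Theta(\ln N),&\frac{2+b}{a}+\frac4p=1,\\[3pt] N^{\frac{1-\mu_b}{1+\mu_b}+o(1)},&\frac{2+b}{a}+\frac4p>1.\end{cases} \tag{10}$$
*In each case the upper bound is attained by (8), with one threshold for all of $\mathcal V$.*

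*Proof of Theorem 3:* Write $\mu=\mu_b$. The three cases correspond to $\mu>1$, $\mu=1$ and $\mu<1$.

For the lower bounds we may assume $C\le\Lambda\le N$, since increasing $\Lambda$ preserves a $(\Lambda,\Lambda/N)$ guarantee. Theorem 1 gives
$$\Lambda/N\ge e^{-(1+\varepsilon)\Lambda}\qquad\text{and}\qquad\Lambda^{1+\mu}\ge N^{1-\mu}(\ln N)^{-C}.$$
As $\varepsilon$ is arbitrary, all three lower bounds follow.

For the upper bounds, note that $\mathcal E\ge cN$ and that $\sigma^2[k]\le C$ at the real bins. Hence $\rho_{\rm G}(\Lambda)\le e^{-\Lambda}+CN^{-1}e^{-\Lambda/2}$. For large $N$, the right side of (9) is therefore at most $\Lambda/N$ under the following choices:

- if $\mu>1$, take $\Lambda=\frac{1+\varepsilon}{1-4\varepsilon}\ln N$;
- if $\mu=1$, take $\Lambda$ to be a large constant multiple of $\ln N$;
- if $0<\mu<1$, take $\Lambda=N^{(1-\mu)/(1+\mu)}\ln^2N$.

If $\mu=0$, Theorem 2 gives an $(N,C)$ guarantee, so $\Lambda_N^*\le CN$. ∎

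For independent samples, the transition occurs at the fourth moment. The proof is at the end of Appendix A.

**Corollary 1.** *Consider a fixed FIR filter, and restrict the supremum in (5) to i.i.d. noises. The oracle factor is then $(1+o(1))\ln N$ if $p>4$, and $N^{4/p-1+o(1)}$ if $2<p<4$.*

### B. Comparison to the Gaussian Analysis

The noises of Theorem 1 consist of white Gaussian noise and rare tone bursts. A burst of length $m$ and amplitude $A$ raises about $N/m$ bins to a signal-to-noise ratio of about $A^2m^2/N$. Once this ratio is well above $\Lambda$, suppressing an input of that shape costs more than the first term of (4) allows. An estimator cannot tell whether such a burst came from the input or from the noise, so the energy of these bursts enters the floor. A null raises the floor, since the bursts can sit where the inverse filter has its largest gain.

The CLT does not detect this effect. In our construction, retaining finitely many burst lengths gives a finitely dependent process, and the remainder has an arbitrarily small PSD. The Fourier coefficients are therefore asymptotically Gaussian, as assumed in [1]. That approximation is adequate at the fixed threshold $t=2$. It can fail at the growing thresholds needed to make $\rho$ as small as $\Lambda/N$.

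## IV. MSE Analysis of the Thresholded Estimator

The analysis rests on the following inequality, proved in Appendix B.

**Theorem 4.** *Let $\varepsilon\in(0,1)$, $v\in\mathcal V$, $N\ge C$ and $1\le t\le\sqrt N$. With $b$ as in Theorem 2,*
$$\sum_kw_k\,\mathbb E\big[|W[k]|^2\mathbf 1\{|W[k]|>t\}\big]\le C\rho_{\rm G}\big((1-\varepsilon)t^2\big)+C\left(\frac{Nt^2}{\ln^2N}\right)^{-\mu_b}. \tag{11}$$

The exponent $\mu_1$ is the one obtained from the scalar inequality of [10, Ch. 6]. The larger exponent $\mu_0$ comes from treating the frequencies together. By Theorem 1 and the proof below, neither exponent can be increased.

*Proof of Theorem 2:* Fix $k$ and drop it from the notation. The normalized estimate is $\widehat\eta=\vartheta Z$ with $\vartheta\in[0,1]$. It vanishes when $|Z|\le t$, and it always satisfies $|\widehat\eta-Z|\le t$.

If $|\eta|>\varepsilon t$, then
$$\mathbb E|\widehat\eta-\eta|^2\le(t+K)^2\le(t+K)^2\Big(1+\frac1{\varepsilon^2t^2}\Big)\frac{|\eta|^2}{1+|\eta|^2}.$$
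If $|\eta|\le\varepsilon t$, then $\widehat\eta=0$ unless $|W|>(1-\varepsilon)t$. Moreover, $|\widehat\eta-\eta|=|\vartheta W-(1-\vartheta)\eta|\le\max(|W|,|\eta|)$. Thus
$$\mathbb E|\widehat\eta-\eta|^2\le(1+\varepsilon^2t^2)\frac{|\eta|^2}{1+|\eta|^2}+\mathbb E\big[|W|^2\mathbf 1\{|W|>(1-\varepsilon)t\}\big].$$
For $\Lambda\ge C$, both coefficients of $|\eta|^2/(1+|\eta|^2)$ are at most $\Lambda$. Multiply by $\sigma^2[k]$, sum over $k$, and apply Theorem 4 at the level $(1-\varepsilon)t$. Since $(1-\varepsilon)^4\ge1-4\varepsilon$, we obtain (9). ∎

The three properties of $\widehat\eta$ used here are shared by hard and soft thresholding, so Theorem 2 covers those rules as well.

## V. Conclusion

For fixed FIR filters with no null on the Fourier grid, and noise satisfying (2)–(3), the Wiener oracle can always be mimicked within a logarithmic factor exactly when $(2+b)/a+4/p\le1$, where $b$ indicates the presence of a null. Otherwise the worst-case loss is polynomial. Raising the SW threshold achieves the optimal exponent, and neither joint processing of the frequencies nor knowledge of the noise distribution improves it. We have not determined the constant on the boundary in (10), or the logarithmic factors in the polynomial regime.

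## Appendix A: Proof of Theorem 1

Let $b=0$ in part (i) and $b=1$ in part (ii). We may assume $\bar a\ge b$. Indeed, if $\bar a<b=1$, increasing $a$ until $\bar a=1$ shrinks $\mathcal V$ and leaves $\mu_1=0$.

### A. Construction of the Noise

Put $R=\lceil2+a/p\rceil$ and $q=a+p+2$, and let $\delta>0$ be small. For each scale $i\ge1$, define
$$m_i=2^i,\quad r_i=Ri,\quad D_i=r_im_i,\quad A_i=m_i^{a/p},\quad\lambda_i=\delta\,i^{-q}m_i^{-1-a}.$$
Let $g_i$ be $m_i^{1-r_i}$ times the $r_i$-fold convolution of the indicator of $\{0,\dots,m_i-1\}$. It is supported in $[0,D_i)$, takes values in $[0,1]$, and has sum $m_i$. Write $\widehat g_i(\omega)=\sum_ng_i[n]e^{-\jmath\omega n}$. The Cauchy–Schwarz inequality and the bound $|\sin(\omega/2)|\ge|\omega|/\pi$ give
$$\frac{m_i}{r_i}\le\sum_ng_i[n]^2\le m_i,\qquad|\widehat g_i(\omega)|\le m_i2^{-r_i}\quad\text{for }\frac{2\pi}{m_i}\le|\omega|\le\pi. \tag{12}$$

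Independently for each $i$ and each $s\in\mathbb Z$, start with probability $\lambda_i$ the burst
$$n\mapsto A_i\,g_i[n-s]\cos\big(\Omega(n-s)+\Phi\big).$$
Each burst has its own independent $\Phi$ and $\Omega$. The phase $\Phi$ is uniform on the circle. The frequency $\Omega$ is uniform on the circle if $b=0$, and uniform on the finite, symmetric set of nulls if $b=1$.

Let $u_i$ be the sum of the bursts of scale $i$, and let $u_0$ be independent standard white Gaussian noise. Set $v=\sum_{i\ge0}u_i$. We check that $v\in\mathcal V$ for small $\delta$.

*Moments.* The variable $|u_i[0]|$ is at most $A_i$ times a binomial variable of mean $D_i\lambda_i\le1$, whose $p$-th moment is at most $CD_i\lambda_i$. Hence
$$\sum_{i\ge1}\|u_i[0]\|_p\le C\sum_{i\ge1}(\delta i^{1-q})^{1/p}\le C\delta^{1/p}.$$
In particular $v$ is well defined, stationary and zero-mean.

*Mixing.* Delete the bursts whose intervals $[s,s+D_i)$ contain both $0$ and $n$. This makes the samples up to time $0$ independent of those from time $n$ on. So $\alpha(n)$ is at most three times the probability that such a burst exists:
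$$\alpha(n)\le3\sum_{i:D_i>n}\lambda_iD_i\le3n^{-a}\sum_i\lambda_iD_i^{1+a}\le C\delta n^{-a}.$$

*Spectrum.* Averaging over $\Phi$ and using the symmetry of $\Omega$, the PSD of $u_i$ is
$$S_i(\omega)=\tfrac12\lambda_iA_i^2\,\mathbb E|\widehat g_i(\omega-\Omega)|^2\le\delta i^{-q}m_i^{b-\bar a}\le\delta i^{-q}. \tag{13}$$
It is constant when $b=0$, so $v$ is then white. In both cases $S_i$ is a trigonometric polynomial of degree less than $D_i$. For $h=|\omega-\omega'|$, Bernstein's bound on its derivative gives
$$|S_i(\omega)-S_i(\omega')|\le\delta i^{-q}\min(1,D_ih)\le\delta i^{-q}\frac{\ln(2+D_i)}{\ln(2+1/h)}.$$
These bounds are summable in $i$. We now fix $\delta$ so that $v\in\mathcal V$ and $1\le S\le1+\varepsilon/4$.

### B. The Polynomial Term

Let $i$ be the least index with $A_i^2m_i^2\ge C_1iN\Lambda$, where $C_1$ is a constant chosen below. We drop the subscript $i$. For large $N$, minimality and $\Lambda\le N$ imply
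$$i\le C\ln N,\qquad m^{2+2a/p}=A^2m^2\le CN\Lambda\ln N,\qquad D=o(N). \tag{14}$$

Let $z$ be the sum of the scale-$i$ bursts that start in $\{0,\dots,N-D\}$. There are $n_0\ge N/2$ such starting points. Draw a random input $x$ whose filtered version is an independent copy $z'$ of $z$, and let $\widetilde x$ be the input whose filtered version is $z$.

The observation is $z'+z+(v-z)$, and $v-z$ is independent of $(z,z')$. Exchanging $z$ and $z'$ changes neither the observation nor the joint distribution. Every estimator therefore satisfies
$$\mathbb E\|\widehat x-x\|^2=\tfrac12\mathbb E\big[\|\widehat x-x\|^2+\|\widehat x-\widetilde x\|^2\big]\ge\tfrac14\mathbb E\|x-\widetilde x\|^2=\tfrac12\mathbb E\|x\|^2.$$
Averaging (4) over $x$ gives
$$\rho\ge\sum_kw_k\,\mathbb E\Big[\tfrac12|\eta[k]|^2-\Lambda\min\big(1,|\eta[k]|^2\big)\Big].$$

Independent symmetric variables $\xi_s$ satisfy $\mathbb E\min(1,|\sum_s\xi_s|^2)\le\sum_s\mathbb E\min(1,|\xi_s|^2)$. To see this, take expectations in
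$$\min\Big(1,\Big|\sum_s\xi_s\Big|^2\Big)\le\sum_s\mathbf 1\{|\xi_s|>1\}+\Big|\sum_s\xi_s\mathbf 1\{|\xi_s|\le1\}\Big|^2.$$
Let $\zeta[k]$ be the DFT of a single burst, divided by $\sqrt{S(\omega_k)}$. It follows that
$$\rho\ge n_0\lambda\sum_kw_k\,\mathbb E\Big[\tfrac12|\zeta[k]|^2-\Lambda\min\big(1,|\zeta[k]|^2\big)\Big]. \tag{15}$$
As in (13), $\mathbb E|\zeta[k]|^2=A^2\,\mathbb E|\widehat g(\omega_k-\Omega)|^2/(2NS(\omega_k))$. We claim that, for large $N$ and a constant $c_*$ independent of $C_1$,
$$\sum_kw_k\mathbb E|\zeta[k]|^2\ge\frac{c_*A^2m^{1+b}}{iN},\qquad\mathbb E\min\big(1,|\zeta[k]|^2\big)\le5m^{b-1}. \tag{16}$$

*Case $b=0$.* The first bound holds at every $k$, by (12) and Parseval's identity. The probability that $\Omega$ is within $2\pi/m$ of $\pm\omega_k$ is at most $4/m$. Outside this event, $|\zeta[k]|^2\le A^2m^24^{-r}\le1/m$ by (12) and the choice of $R$. This proves the second bound.

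*Case $b=1$.* The second bound is trivial. For the first, $|H(\omega)|^{-2}$ is comparable to $\sum_{\omega_*}|\omega-\omega_*|^{-2\nu(\omega_*)}$. Here $\omega_*$ runs over the nulls, $\nu(\omega_*)\ge1$ is the multiplicity, and distances are measured on the circle.

The bin nearest to a given null is at distance at most $\pi/N$, and the $l$-th nearest is at distance at least $(l-1)\pi/N$. The nearest bin thus contributes a fixed fraction of $\sum_k|\omega_k-\omega_*|^{-2\nu(\omega_*)}$. Consequently, some bin $k$ within $\pi/N$ of a null has $w_k\ge c$. With probability at least $c$, $\Omega$ equals that null. In that event $|\widehat g(\omega_k-\Omega)|\ge m(1-\pi D/N)\ge m/2$, which proves (16).

Take $C_1=20/c_*$. Then (14)–(16) yield
$$\rho\ge n_0\lambda\frac{c_*A^2m^{1+b}}{4iN}\ge c\,i^{-q-1}m^{b-\bar a}=c\,i^{-q-1}(A^2m^2)^{-\mu_b}\ge(N\Lambda)^{-\mu_b}(\ln N)^{-C}.$$

### C. The Gaussian Term

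This is the sparse-prior argument of [3]. Reveal all bursts to the estimator, so that only the noise $u_0$ remains. Put $B^2=(1+\varepsilon/2)\Lambda$ and $\pi_k=e^{-(1+\varepsilon)\Lambda/d_k}$. Independently for $0\le k\le N/2$, let $H[k]X[k]$ equal $B$ with probability $\pi_k$ and $0$ otherwise. Extend by conjugate symmetry.

The real part $U$ of the noise at bin $k$ is normal with variance $d_k/2$. When the true value is $B$, its posterior odds are
$$\frac{\pi_k}{1-\pi_k}\exp\Big(\frac{B^2+2BU}{d_k}\Big).$$
These tend to zero in probability as $\Lambda\to\infty$. The Bayes error for $H[k]X[k]$ is therefore at least $(1-o(1))\pi_kB^2$, uniformly in $k$ and $N$.

We also have $|H[k]|^{-2}\ge\sigma^2[k]/(1+\varepsilon/4)$ and $\mathbb E\,\mathrm{MMSE}(x)\le\sum_k\sigma^2[k]\pi_k$. Averaging (4) gives, for $\Lambda\ge C$,
$$\rho\ge\Lambda\Big((1-o(1))\frac{1+\varepsilon/2}{1+\varepsilon/4}-1\Big)\sum_kw_k\pi_k\ge\rho_{\rm G}\big((1+\varepsilon)\Lambda\big).\qquad\blacksquare$$

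*Proof of Corollary 1:* An i.i.d. noise satisfies the mixing condition for every $a$, and $\mu_b\to(p-2)/2$ as $a\to\infty$. Theorem 3 thus gives the upper bounds.

For the lower bounds, let each $g_i$ be a unit impulse, with $A_i=2^i$ and $\lambda_i=\delta i^{-p-2}A_i^{-p}$. The resulting noise is i.i.d., and for small $\delta$ it lies in $\mathcal V$ and has $1\le S\le1+\varepsilon/4$. The Gaussian term and (15) are unchanged, and now $\mathbb E|\zeta[k]|^2\ge A_i^2/(4N)$. The least $i$ with $A_i^2\ge16N\Lambda$ gives
$$\rho\ge c\lambda_iA_i^2\ge(N\Lambda)^{-(p-2)/2}(\ln N)^{-C}.$$
We conclude as in the proof of Theorem 3. ∎

## Appendix B: Proof of Theorem 4

We use Cantor-like blocks, a device taken from Merlevède, Peligrad and Rio [11]. We also use a dimension-free covariance inequality due to Dehling and Philipp [12], whose short derivation we include.

**Lemma 1.** *Let $F$ and $F'$ be random vectors in a Euclidean space, with norms at most $B$ and $B'$. If $\alpha$ is the strong mixing coefficient between the $\sigma$-fields they generate, then*
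$$|\mathbb E\langle F,F'\rangle-\langle\mathbb EF,\mathbb EF'\rangle|\le8\alpha BB'.$$

*Proof of Lemma 1:* By approximation, assume that $F$ and $F'$ take finitely many values $f_i$ and $f'_l$, on events $E_i$ and $E'_l$. Put $Q_{il}=\Pr(E_i\cap E'_l)-\Pr(E_i)\Pr(E'_l)$. For all signs $s_i,s'_l$ we have $|\sum Q_{il}s_is'_l|\le4\alpha$. Grothendieck's inequality states that replacing products of signs by inner products of vectors in the unit ball increases the maximum by a factor less than $2$ [13]. Apply it to $f_i/B$ and $f'_l/B'$. ∎

*Proof of Theorem 4:* If $\bar a\le b$, then $\mu_b=0$ and (11) follows from $\mathbb E|W[k]|^2\le K^2$. Assume therefore that $\bar a>b$, and put $\delta=\varepsilon/12$. With a constant $c_0\in(0,1)$ fixed in Step 4, let
$$L=\Big\lfloor\big(c_0t\sqrt N/\ln N\big)^{1/(1+a/p)}\Big\rfloor,\qquad A=L^{a/p},\qquad\Delta=L^{b-\bar a}.$$
Then $L\le N$, and $L\to\infty$ uniformly in $t$. Also $N^{-a}\le\Delta\le C(Nt^2/\ln^2N)^{-\mu_b}$. We shall prove (11) with $C\Delta$ as its last term.

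For a real sequence $f$ and $I\subseteq\{0,\dots,N-1\}$, write
$$T_If[k]=\frac1{\sqrt{NS(\omega_k)}}\sum_{n\in I}f[n]e^{-\jmath\omega_kn}.$$
We omit $I$ when it is the whole window, so that $W=Tv$. Let $\|U\|_w^2=\sum_kw_k|U[k]|^2$. Then
$$\|T_If\|_w^2\le\frac{C|I|^b}{N}\sum_{n\in I}f[n]^2. \tag{17}$$
For $b=0$ this follows from Parseval's identity and $w_k\le K'/N$. For $b=1$ it follows from the Cauchy–Schwarz inequality.

**Step 1: Clipping.** Let $v_1$ be $v$ clipped to $[-A,A]$ and then centered, and let $v_2=v-v_1$. Then $|v_1|\le2A$, $\|v_2[0]\|_p\le2K$, and $\mathbb Ev_2[0]^2\le K^pA^{2-p}=K^pL^{-\bar a}$. For every interval $I$,
$$\mathbb E\|T_Iv_2\|_w^2\le C\Delta|I|/N. \tag{18}$$
For $b=0$ this is immediate from (17). For $b=1$, Davydov's inequality [14] states that $|\mathrm{Cov}(v_2[0],v_2[n])|\le C\alpha(n)^{1-2/p}\|v_2[0]\|_p^2$. Since $\bar a>1$ in this case,
$$\sum_{n\in\mathbb Z}|\mathrm{Cov}(v_2[0],v_2[n])|\le CL^{1-\bar a}+C\sum_{n>L}n^{-\bar a}\le C\Delta,$$
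which gives (18).

Now $|z|^2\mathbf 1\{|z|>t\}\le\delta^{-2}(|z|-(1-\delta)t)_+^2$. By (18), the left side of (11) is at most
$$C\sum_kw_k\,\mathbb E\big(|Tv_1[k]|-(1-\delta)t\big)_+^2+C\Delta. \tag{19}$$

**Step 2: Creating gaps by averaging.** Fix $\theta\in(b/a,1)$, and define $c_1$ by $c_1\sum_{i\ge0}2^{-(1-\theta)i}=\delta$. Let $\gamma_i=\lfloor c_1L2^{\theta i}\rfloor$. Starting from $\mathcal C_0=\{0,\dots,L-1\}$ and $\ell_0=L$, put
$$\mathcal C_{i+1}=\mathcal C_i\cup(\mathcal C_i+\ell_i+\gamma_i),\qquad\ell_{i+1}=2\ell_i+\gamma_i.$$
Choose $M\ge0$ with $N\le2^ML<2N$, and let $P=\ell_M+\gamma_M$. Then $N\le P\le(1+\delta)2^ML$. For $0\le s<P$, define
$$J_s=\{0\le n<N:\ n+s\in\mathcal C_{M+1}\}.$$

Since $\mathcal C_{M+1}=\mathcal C_M\cup(\mathcal C_M+P)$, each $n$ in the window belongs to exactly $2^ML$ of the sets $J_s$. Hence $Tv_1$ is the average over $s$ of $\kappa^{-1}T_{J_s}v_1$, where $\kappa=2^ML/P\ge1-\delta$. The function of $Tv_1[k]$ in (19) is convex. By Jensen's inequality it suffices to bound, uniformly in $s$,
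$$\sum_kw_k\,\mathbb E\big[|U[k]|^2\mathbf 1\{|U[k]|>(1-\delta)^2t\}\big],\qquad U\triangleq T_{J_s}v_1. \tag{20}$$

**Step 3: Decoupling all frequencies at once.** The construction partitions $J_s$ along a binary tree, some of whose nodes may be empty. At level $i\in\{0,\dots,M\}$ there are $2^{M-i}$ pairs of siblings. Each sibling has at most $2^iL$ points, and the two are at distance at least $\gamma_i+1$. The leaves are at most $4N/L$ intervals, each of length at most $L$. Let $\widetilde U$ be the sum of *independent* copies of the vectors $T_Iv_1$ over the leaves $I$.

For $\xi\in\mathbb C$, put $e_\xi(z)=\exp(\jmath\,\Re(\xi^*z))$ and $\phi_I[k]=\mathbb Ee_\xi(T_Iv_1[k])$. For siblings $I,I'$ at level $i$, apply Lemma 1 in $\mathbb C^N$, with inner product $\Re\sum_kw_kF[k]F'[k]^*$, to
$$F[k]=\chi_k\big(e_\xi(T_Iv_1[k])-1\big),\qquad F'[k]=\big(e_\xi(T_{I'}v_1[k])-1\big)^*.$$
Here the $\chi_k$ are deterministic unit complex numbers, chosen so that $\chi_k(\phi_{I\cup I'}[k]-\phi_I[k]\phi_{I'}[k])\ge0$. Since $|e_\xi(z)-1|\le|\xi||z|$, inequality (17) bounds both norms, and we get
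$$\sum_kw_k\big|\phi_{I\cup I'}[k]-\phi_I[k]\phi_{I'}[k]\big|\le C\alpha(\gamma_i+1)\,|\xi|^2\frac{A^2(2^iL)^{1+b}}N.$$
Characteristic functions have modulus at most one, so these errors add over the tree. Using $\gamma_i+1\ge c_1L2^{\theta i}$ and $a\theta>b$,
$$\sum_kw_k\big|\mathbb Ee_\xi(U[k])-\mathbb Ee_\xi(\widetilde U[k])\big|\le C|\xi|^2A^2L^{b-a}\sum_{i\ge0}2^{(b-a\theta)i}\le C|\xi|^2\Delta. \tag{21}$$

Both $U$ and $\widetilde U$ are bounded and centered. Divide (21) by $|\xi|^2$ and let $\xi\to0$ along the real and imaginary axes. This gives
$$\sum_kw_k\big|\mathbb E|U[k]|^2-\mathbb E|\widetilde U[k]|^2\big|\le C\Delta.$$

Next, fix a smooth function $\psi$ with $0\le\psi(z)\le|z|^2$ that equals $|z|^2$ for $|z|\le(1-\delta)^3$ and vanishes for $|z|\ge(1-\delta)^2$. Write $\psi(z)=\int\widehat\psi(\xi)e_\xi(z)\,d\xi$, and let $\psi_t(z)=t^2\psi(z/t)$. Applying (21) at $\xi/t$ gives
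$$\sum_kw_k\big|\mathbb E\psi_t(U[k])-\mathbb E\psi_t(\widetilde U[k])\big|\le C\Delta\int|\xi|^2|\widehat\psi(\xi)|\,d\xi\le C\Delta.$$
The function $|z|^2-\psi_t(z)$ lies between $|z|^2\mathbf 1\{|z|>(1-\delta)^2t\}$ and $|z|^2\mathbf 1\{|z|>(1-\delta)^3t\}$. Therefore (20) is at most
$$\sum_kw_k\,\mathbb E\big[|\widetilde U[k]|^2\mathbf 1\{|\widetilde U[k]|>(1-\delta)^3t\}\big]+C\Delta. \tag{22}$$

**Step 4: The independent sum.** We first bound its variance. Let $I$ be an interval of length $\ell\le L$, and let $f[n]=\cos(\omega_kn+\varphi)\mathbf 1\{n\in I\}$. In terms of the Fejér kernel $\mathcal F_\ell$,
$$|\widehat f(\omega)|^2\le\tfrac\ell2\big(\mathcal F_\ell(\omega-\omega_k)+\mathcal F_\ell(\omega+\omega_k)\big).$$
The PSD is even and satisfies (3), and $\mathcal F_\ell$ is an approximate identity. Hence
$$\mathrm{Var}\Big(\sum_nf[n]v[n]\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}S|\widehat f|^2\le S(\omega_k)\sum_nf[n]^2+o(L),$$
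uniformly in $I,k,\varphi$ and $v\in\mathcal V$.

Sum this over the at most $4N/L$ leaves, and use $\sum_{n=0}^{N-1}\cos^2(\omega_kn+\varphi)\le d_kN/2$. For every unit $\chi\in\mathbb C$ we obtain
$$\sum_I\mathrm{Var}\,\Re(\chi T_Iv[k])\le d_k/2+o(1).$$
Put $\tau_k^2=\sum_I\mathbb E|T_Iv_2[k]|^2$, so that $\sum_kw_k\tau_k^2\le C\Delta$ by (18). Since $v_1=v-v_2$, Minkowski's inequality gives
$$\big(\mathrm{Var}\,\Re(\chi\widetilde U[k])\big)^{1/2}\le\sqrt{d_k/2}+o(1)+\tau_k.$$
At bins with $\tau_k>\delta/2$ we thus have $\mathbb E|\widetilde U[k]|^2\le C\tau_k^2$. These bins contribute at most $C\Delta$ to (22).

At any other bin, for $N\ge C$, the variance of $\Re(\chi\widetilde U[k])$ is at most $s_k^2\triangleq(1+\delta)^2d_k/2$. This variable is a sum of independent centered terms, each bounded in modulus by
$$2AL\sqrt{K/N}\le\beta\triangleq2\sqrt K\,c_0t/\ln N.$$
By Bernstein's inequality, it exceeds $y>0$ with probability at most
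$$\exp\Big(-\frac{y^2}{2(s_k^2+\beta y/3)}\Big)\le\exp\Big(-\frac{y^2}{2(1+\delta)s_k^2}\Big)+\exp\Big(-\frac{\delta y}\beta\Big).$$
The last step distinguishes whether or not $\beta y/3\le\delta s_k^2$.

There is a set of $C$ directions $\chi$ such that $\max_\chi\Re(\chi z)\ge(1-\delta)|z|$ for all $z$. A union bound gives
$$\Pr\big(|\widetilde U[k]|>y\big)\le Ce^{-(1-\delta)^5y^2/d_k}+Ce^{-\delta y/(2\beta)}.$$
Integrate this tail from $(1-\delta)^3t\ge t/2$. The expectation in (22) is then at most
$$Ct^2e^{-(1-\delta)^{11}t^2/d_k}+Ct^2N^{-\delta/(8\sqrt Kc_0)}.$$
Since $(1-\delta)^{11}>1-\varepsilon$, the first term is at most $Ce^{-(1-\varepsilon)t^2/d_k}$. Choose $c_0=\delta/(8\sqrt K(a+1))$. As $t^2\le N$, the second term is then at most $CN^{-a}\le C\Delta$. Summing with the weights $w_k$ proves (11). ∎
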